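\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\yh}{\widehat y}
\newcommand{\zh}{\widehat z}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\sffamily Dynamically Relaxed Averaged Alternating Reflections:\\
Convergence and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Luke's fixed point theorem for relaxed averaged alternating
reflections to all trajectories and to arbitrary parameters $\beta_n\in[0,1]$.
For closed convex sets whose distance is attained, the condition
$\sum\beta_n=\infty$ is necessary and sufficient to guarantee weak convergence
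of the shadows to a nearest point. For a large class of parameter sequences we
determine the worst-case error of the last iterate within a factor of four.
The choice $\beta_n=(n+1)/(n+3)$ gives the rate $O(1/n^2)$. No choice of
parameters improves on this order, and no constant parameter attains it.
\end{abstract}

\section{Introduction}

Constraint sets built from noisy measurements often fail to intersect, and one
must then settle for points that are as close as possible to both sets. The
Relaxed Averaged Alternating Reflection (RAAR) algorithm was designed by Luke
\cite{Luke05} for this situation and is now a standard tool in phase
retrieval. The main theorem of \cite{Luke05} identifies its fixed points for
two convex sets and a constant parameter $0<\beta<1$. The implementation
recommended there, however, uses parameters $\beta_n$ that increase to $1$.
For disjoint sets the fixed points then escape to infinity.

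Later work has largely settled the convergence of the convex algorithm with a
constant parameter. For $\beta<1$ it is Douglas--Rachford splitting, with step
size $\beta/(1-\beta)$, for an indicator function and a squared distance
function, and it converges weakly when nearest points exist \cite{Luke08}. For
$\beta=1$, weak convergence of the shadows (the projected iterates) was proved
by Bauschke and Moursi \cite{BM}, following \cite{BCL,Svaiter}. The theorems
for variable step sizes in \cite{LT,ABDT} ask for step sizes of bounded
variation with a positive limit. This excludes $\beta_n\to1$, $\beta_n\to0$
and persistent oscillation. For a constant step size, bounds of order $1/n$ on
the last objective value are due to Davis and Yin \cite{DY}, and the sharp
constant to Liu and Hu \cite{LH}; both treat the smooth term first and
restrict the step size. For nonconvex sets and constant $\beta$, see
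\cite{Luke08,LP,LM}.

In this work we ask which parameter sequences make the convex algorithm
converge, and how fast they can make it. Theorem~\ref{t:conv} shows that
$\sum\beta_n=\infty$ suffices for convergence, with no regularity of the
sequence at all. It contains Luke's theorem and the two convergence results
for constant $\beta$. Theorem~\ref{t:rate} shows that the parameters alone
accelerate the algorithm to the rate $O(1/n^2)$, at the last iterate and with
a monotonically decreasing error.

Other algorithms are known to reach this order, by adding momentum \cite{BT}
or, for averaged iterates, by varying the step sizes of a primal-dual method
\cite{CP,BS}. The idea of acceleration through growing step sizes comes from
the latter works. Our convergence proof adapts the shifted Fej\'er argument of
\cite{BM}. Our energy function, with its threshold and its little-$o$
refinement, is in the spirit of the analysis of vanishing damping in
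\cite{SBC,AP}.

Section~\ref{s:alg} contains the algorithm and its analysis. In
Section~\ref{s:worst} we show by planar examples that the hypotheses and the
rates are sharp, and we compare relaxation strategies.

\section{Best Approximation and Relaxed Reflection Algorithms}\label{s:alg}

\subsection{Best approximation}

Let $A$ and $B$ be nonempty closed convex subsets of a real Hilbert space
$\LL$. We write $P_C$ for the projector onto a closed convex set $C$ and
$R_C=2P_C-I$ for the reflector. The {\em gap vector} is
$g=P_{\mathrm{cl}(B-A)}(0)$. The set $F=B\cap(A+g)$, which may be empty,
consists of the minimizers of $\dist(\cdot,A)$ over $B$, and $E=F-g$ is the
set of points of $A$ nearest to $B$. Since $\ip{g}{d-g}\ge0$ for every
$d\in B-A$, we have
\begin{equation}\label{e:gap}
\nm{d-g}^2\le\nm d^2-\nm g^2\qquad(d\in B-A),
\end{equation}
and, for $f\in F$,
\begin{equation}\label{e:sep}
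\ip{g}{b-f}\ge0,\qquad \ip{g}{f-g-a}\ge0\qquad(b\in B,\ a\in A).
\end{equation}

\subsection{Dynamic relaxation}

A {\em schedule} is a sequence $(\beta_n)_{n\ge0}$ in $[0,1]$. Given
$u_0\in\LL$, the RAAR algorithm is
\begin{equation}\label{e:raar}
u_{n+1}=V_{\beta_n}u_n,\qquad
V_\beta=\tfrac\beta2(R_AR_B+I)+(1-\beta)P_B .
\end{equation}
Theorem 2.2 of \cite{Luke05} states that, for $0<\beta<1$,
\begin{equation}\label{e:luke}
\Fix V_\beta=F-\frac{\beta}{1-\beta}\,g,
\end{equation}
and that each fixed point $u$ satisfies (i) $u=P_Bu-\frac\beta{1-\beta}g$,
(ii) $P_Bu-P_AR_Bu=g$, and (iii) $P_Bu\in F$, $P_AP_Bu\in E$.

Along a trajectory of \eqref{e:raar} we put
\[
b_n=P_Bu_n,\qquad a_n=P_AR_Bu_n,\qquad d_n=b_n-a_n,\qquad
\eps_n=\nm{d_n}^2-\nm g^2 .
\]
The points $b_n$ are the {\em shadows}, and $\eps_n$ is our error measure. It
dominates both $\nm{d_n-g}^2$ and $\dist(b_n,A)^2-\nm g^2$. The normal vectors
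$y_n=u_n-b_n$ and $z_n=R_Bu_n-a_n$ satisfy
\begin{gather}
y_n+z_n=d_n,\qquad u_{n+1}=b_n-\beta_nz_n,\label{e:rec}\\
\ip{y_n}{b_n-b}\ge0,\qquad\ip{z_n}{a_n-a}\ge0\qquad(b\in B,\ a\in A).
\label{e:normal}
\end{gather}

If $f\in F$ and $t\ge0$, then \eqref{e:sep} gives $P_B(f-tg)=f$ and
$P_A(f+tg)=f-g$. Hence
\begin{equation}\label{e:ray}
V_\beta(f-tg)=f-\beta(1+t)g ,
\end{equation}
as in the proof of \cite[Proposition 2.3]{Luke05}. This suggests replacing the
coefficient $\beta/(1-\beta)$ in \eqref{e:luke} by the sequence
\begin{equation}\label{e:t}
t_0=0,\qquad t_{n+1}=\beta_n(1+t_n).
\end{equation}
We set $\Gamma_n=t_1+\dots+t_n$, and note that $\beta_n\le t_{n+1}\le n+1$.

When discussing a single step we omit the index $n$ and mark the index $n+1$
by a prime. Let
\[
p=b-b'=y'+\beta z,\qquad s=a-a',\qquad \Delta=d-d'=p-s .
\]
By \eqref{e:normal} the four numbers
\[
I_1=\ip yp,\qquad I_2=-\ip{y'}p,\qquad I_3=\ip zs,\qquad I_4=-\ip{z'}s
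\]
are nonnegative. Moreover
\begin{equation}\label{e:zp}
\beta\ip zp=\nm p^2+I_2 .
\end{equation}
In \cite{Luke05} the algorithm is interpreted heuristically as a descent
method for the gap. This is literally true, for every schedule.

\begin{prop}\label{p:descent}
The sequence $(\eps_n)$ is nonincreasing. In each step,
\begin{equation}\label{e:descent}
\nm d^2-\nm{d'}^2=\nm\Delta^2
+2\big(I_1+I_2+\beta I_3+I_4+(1-\beta)\ip zp\big).
\end{equation}
\end{prop}

\begin{proof}
Since $z-z'=\Delta-(y-y')$, the expression in parentheses equals
\begin{align*}
\ip{y-y'}p+\ip{z-z'}s+(1-\beta)\ip z\Delta
&=\ip\Delta{y-y'+s+(1-\beta)z}\\
&=\ip\Delta{d-p+s}=\ip\Delta{d'} .
\end{align*}
This proves \eqref{e:descent}. If $\beta>0$ then $\ip zp\ge0$ by \eqref{e:zp},
and if $\beta=0$ then $p=0$. So the right side of \eqref{e:descent} is
nonnegative.
\end{proof}

\subsection{The RAAR algorithm: convergence}

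The three properties of fixed points listed after \eqref{e:luke} have the
following counterparts for trajectories.

\begin{thm}\label{t:conv}
Let $(\beta_n)$ be any schedule with $\sum\beta_n=\infty$, and let
$u_0\in\LL$. The shadows are bounded if and only if $F\ne\emptyset$. In that
case, with $R=\dist(u_0,F)$, the following hold.
\begin{itemize}
\item[(i)] The vectors $\yh_n=u_n-P_Bu_n+t_ng$ satisfy $\nm{\yh_n}\le R$ and
$\sum(1-\beta_n)\nm{\yh_n}^2\le R^2$. They tend to $0$ if
$\limsup\beta_n<1$, or if $\dim\LL<\infty$ and $\sum(1-\beta_n)=\infty$.
\item[(ii)] $P_Bu_n-P_AR_Bu_n\to g$ in norm, and
$\eps_n\sum_{k=1}^n\min\{t_k,\beta_k\}\le R^2$.
\item[(iii)] There is $f\in F$ such that $P_Bu_n\rightharpoonup f$ and
$P_AP_Bu_n\rightharpoonup f-g\in E$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose first that $F\ne\emptyset$. For $f\in F$ put
\[
x_n=b_n-f,\quad r_n=d_n-g,\quad \zh_n=z_n-(1+t_n)g,\quad
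\EE_n=\nm{u_n+t_ng-f}^2 .
\]
By \eqref{e:rec} and \eqref{e:t} we have $\yh+\zh=r$, $\EE=\nm{x+\yh}^2$ and
$\EE'=\nm{x-\beta\zh}^2$. Expanding, and using
$2\ip r\zh=\nm r^2+\nm\zh^2-\nm\yh^2$, we obtain
\begin{equation}\label{e:fejer}
\EE-\EE'=2\ip x\yh+2\beta\ip{x-r}\zh+\beta\nm r^2
+(1-\beta)\nm\yh^2+\beta(1-\beta)\nm\zh^2 .
\end{equation}
Note that $x-r=a-(f-g)$. By \eqref{e:sep}, the numbers $\varphi=\ip gx$ and
$\psi=\ip g{r-x}$ are nonnegative. By \eqref{e:normal},
\[
\ip x\yh\ge t\varphi,\qquad \ip{x-r}\zh\ge(1+t)\psi .
\]
Thus every term on the right of \eqref{e:fejer} is nonnegative, and the sum of
all these terms over $n$ is at most $\EE_0=\nm{u_0-f}^2$. Also
$\nm{x_n}^2+\nm{\yh_n}^2\le\EE_n\le\EE_0$, so the shadows are bounded. Taking
$f=P_Fu_0$ gives the two estimates in (i).

Since $\eps=\nm r^2+2\varphi+2\psi$, identity \eqref{e:fejer} also gives
$\EE-\EE'\ge\min\{t,\beta\}\eps$. The estimate in (ii) follows by summation and
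Proposition~\ref{p:descent}. Next, $\sum\beta_n\nm{r_n}^2<\infty$ and
$\sum\beta_n=\infty$ force $\liminf\nm{r_n}=0$, and so $\liminf\eps_n=0$. By
monotonicity $\eps_n\to0$, and \eqref{e:gap} completes the proof of (ii).

If $\bar f$ is a weak cluster point of $(b_n)$, then $\bar f\in B$, and
$\bar f-g\in A$ because $a_n=b_n-d_n$. Hence $\bar f\in F$. Since $(\EE_n)$
converges and $\ip{x_n}{\yh_n}\to0$,
\begin{equation}\label{e:opial}
\nm{b_n-f}^2+\nm{\yh_n}^2\quad\text{converges for each }f\in F .
\end{equation}
The vector $\yh_n$ does not depend on $f$. Subtracting \eqref{e:opial} for two
weak cluster points $f_1,f_2$ shows that $\ip{b_n}{f_1-f_2}$ converges, whence
$f_1=f_2$. So $b_n\rightharpoonup f$ for some $f\in F$. By \eqref{e:gap},
$\nm{b_n-P_Ab_n-g}^2\le\eps_n\to0$, and (iii) follows.

If $\limsup\beta_n<1$, the second estimate in (i) gives $\yh_n\to0$. If
$\dim\LL<\infty$, then $\nm{\yh_n}$ converges by (iii) and \eqref{e:opial},
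and the limit is $0$ when $\sum(1-\beta_n)=\infty$.

Finally, assume only that $\nm{b_n}\le L$ for all $n$. Replacing $B$ by
$\widetilde B=\{b\in B:\nm b\le L+1\}$ does not change the trajectory. The
continuous convex function $\dist(\cdot,A)$ attains its minimum on the weakly
compact set $\widetilde B$. By (iii), the shadows converge weakly to a
minimizer $f$. As $\nm f\le L$, this is a local, and therefore global,
minimizer over $B$. Thus $F\neq\emptyset$.
\end{proof}

For constant $\beta\in(0,1)$ we have $t_n\to\beta/(1-\beta)$. Applied to a
constant trajectory and combined with \eqref{e:ray}, the theorem gives
\eqref{e:luke} and the three properties of fixed points. For $\beta_n\equiv1$
it gives the shadow convergence of \cite{BM}. The condition
$\sum\beta_n=\infty$ is necessary, as we show in Proposition~\ref{p:nec}.

\subsection{The RAAR algorithm: acceleration}

The estimate in Theorem~\ref{t:conv}(ii) is at best of order $1/n$. To do
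better we track the vector
\[
w_n=t_nd_n+y_n=(1+t_n)y_n+t_nz_n ,
\]
which is $\yh_n$ with $g$ replaced by its current estimate $d_n$. In this
subsection all $\beta_n$ are positive and $F$ may be empty. Fix any $c\in B$
and put
\[
x_n=b_n-c,\qquad \eta_n=\nm{d_n}^2-\dist(c,A)^2,\qquad h_n=t_{n+1}-t_n .
\]
From \eqref{e:rec} and \eqref{e:t} we get
\begin{equation}\label{e:w}
\frac1\beta=1+\frac{1-h}{t'},\qquad \beta w=t'd-\beta z,\qquad
w'=\beta w+p-t'\Delta .
\end{equation}

\begin{lem}\label{l:three}
With $G=t'I_1+tI_2\ge0$, each step satisfies
\begin{align}
\eta-\eta'&\ge\nm\Delta^2+\frac2{t'}\big((1-h)\nm p^2+G+I_2\big),\label{e:D}\\
\nm{w'}^2&\le\beta^2\nm w^2+2(1-t')G+2(1+t+t'h)\nm p^2-\nm{p+t'\Delta}^2,
\label{e:W}\\
t'\eta+\nm{x'}^2&\le\nm x^2+\nm p^2+2I_2+\frac{\beta^2}{t'}\nm w^2 .\label{e:X}
\end{align}
\end{lem}

\begin{proof}
By \eqref{e:descent} and \eqref{e:zp},
\begin{equation}\label{e:D0}
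\eta-\eta'=\nm\Delta^2
+2\Big(I_1+\frac{I_2}\beta+\frac{1-\beta}\beta\nm p^2+\beta I_3+I_4\Big).
\end{equation}
Since $I_1+I_2/\beta=(G+I_2)/t'$, this gives \eqref{e:D}.

For \eqref{e:W}, note that $\beta w=t'y+t\beta z$, so that
$\ip{\beta w}p=G+t\nm p^2$ by \eqref{e:zp}. The vector $(1+t')p-w'$ equals
$t'(p+\Delta)-\beta w$ by \eqref{e:w}. It also equals $(1+t')\beta z-t'z'$,
because $p=y'+\beta z$. Taking the inner product with $s=p-\Delta$ yields
\begin{equation}\label{e:G2}
t'\big(\nm p^2-\nm\Delta^2\big)-\ip{\beta w}s=(1+t')\beta I_3+t'I_4\ge0 .
\end{equation}
As $p-t'\Delta=(1-t')p+t's$, it follows from \eqref{e:w} that
\[
\nm{w'}^2-\beta^2\nm w^2\le2(1-t')\big(G+t\nm p^2\big)
+2t'^2\big(\nm p^2-\nm\Delta^2\big)+\nm{p-t'\Delta}^2 .
\]
Substituting $\nm{p-t'\Delta}^2=2\nm p^2+2t'^2\nm\Delta^2-\nm{p+t'\Delta}^2$
gives \eqref{e:W}.

For \eqref{e:X}, let $v=c-P_Ac$. Then $\eta=\nm d^2-\nm v^2$ and
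$x'=(d-v)-p+(a-P_Ac)$. By \eqref{e:normal} and \eqref{e:zp},
\[
\ip p{x'}\ge\beta\ip z{x'}\ge\beta\ip z{d-v}-\nm p^2-I_2 .
\]
By \eqref{e:w},
\[
2\beta\ip z{d-v}=t'\eta+t'\nm{d-v}^2-2\ip{\beta w}{d-v}
\ge t'\eta-\frac{\beta^2}{t'}\nm w^2 .
\]
Now insert both estimates into $\nm{x'}^2=\nm x^2-\nm p^2-2\ip p{x'}$.
\end{proof}

These three estimates can be balanced when $t_n$ does not grow too quickly.

\begin{lem}\label{l:step}
Suppose that $h\le\frac13$, that
$0\le\nu\le\min\{2,\frac43+\frac4{9t'}\}$, and that $S$ and $S'=S+\nu t'$
satisfy $S'\ge2t'(1+t')$. Then
\[
S'\eta'+\nu\nm{x'}^2+\nm{w'}^2+\rho\le S\eta+\nu\nm x^2+\nm w^2,
\]
where
\[
\rho=(1-3h)\Big(2t'\nm p^2+\frac{2\beta^2}{3t'}\nm w^2\Big)+4t'I_2\ge0 .
\]
\end{lem}

\begin{proof}
We have $S'\eta'-S\eta=\nu t'\eta-S'(\eta-\eta')$. By Lemma~\ref{l:three},
\begin{align*}
&\big(S'\eta'+\nu\nm{x'}^2+\nm{w'}^2\big)-\big(S\eta+\nu\nm x^2+\nm w^2\big)\\
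&\quad\le-\Big(1-\beta^2-\frac{\nu\beta^2}{t'}\Big)\nm w^2
-2\Big(\frac{S'}{t'}+t'-1\Big)G-2\Big(\frac{S'}{t'}-\nu\Big)I_2\\
&\qquad+K\nm p^2-S'\nm\Delta^2-\nm{p+t'\Delta}^2,
\end{align*}
where $K=\nu+2(1+t+t'h)-2(1-h)S'/t'$. By \eqref{e:w} and $1-h\ge\frac23$,
\[
1-\beta^2-\frac{\nu\beta^2}{t'}
=\frac{\beta^2}{t'}\Big(2(1-h)+\frac{(1-h)^2}{t'}-\nu\Big)
\ge\frac{2\beta^2}{3t'}(1-3h).
\]
Since $S'/t'\ge2+2t'$, the term in $G$ is nonpositive, the term in $I_2$ is at
most $-4t'I_2$, and, using $t=t'-h$,
\[
K\le\nu-2+2h-2t'(1-3h)\le\tfrac23-2t'(1-3h).
\]
Finally,
$S'\nm\Delta^2+\nm{p+t'\Delta}^2\ge2\nm{t'\Delta}^2+\nm{p+t'\Delta}^2
\ge\frac23\nm p^2$.
\end{proof}

\begin{thm}\label{t:rate}
Let $(\beta_n)$ be a schedule of positive numbers such that
\begin{equation}\label{e:slope}
t_{n+1}\le t_n+\tfrac13\qquad(n\ge0).
\end{equation}
Then, for all $u_0\in\LL$, $c\in B$ and $n\ge1$,
\begin{equation}\label{e:main}
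\nm{P_Bu_n-P_AR_Bu_n}^2\le\dist(c,A)^2
+\frac{3(1-\beta_0^2)}{4\beta_0}\,\frac{\nm{u_0-c}^2}{\Gamma_n}.
\end{equation}
If also $\sum\beta_n=\infty$, then the following hold.
\begin{itemize}
\item[(i)] $d_n\to g$ in norm, whether or not $F$ is empty.
\item[(ii)] If $F\ne\emptyset$, then $u_n-P_Bu_n+t_ng\to0$ in norm. Hence
$u_n+t_ng$ converges weakly to a point of $F$.
\item[(iii)] If $F\ne\emptyset$ and $\limsup(t_{n+1}-t_n)<\frac13$, then
$\eps_n=o(1/\Gamma_n)$.
\end{itemize}
\end{thm}

\begin{proof}
We construct a nonincreasing energy, bound its first value, and then deduce
(i)--(iii). Note that $\beta_0=t_1\le\frac13$.

{\em The energy.} Let $m_n=\max\{t_1,\dots,t_n\}$, and define
\[
\nu_0=\frac{1-\beta_0^2}{\beta_0},\qquad
\nu_n=\min\Big\{2,\frac43+\frac4{9m_{n+1}}\Big\}\quad(n\ge1),\qquad
S_n=\sum_{k=0}^{n-1}\nu_kt_{k+1}.
\]
The sequence $(\nu_n)$ is nonincreasing and bounded below by $\frac43$. Thus
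$S_n\ge\frac43\Gamma_n$. Also $S_n\ge S_1=1-\beta_0^2\ge\frac89$. We claim that
\begin{equation}\label{e:S}
S_n\ge2m_n(1+m_n)\qquad(n\ge1).
\end{equation}
This holds for $n=1$. In the induction step we may assume that $m'=t'$, since
otherwise $m'=m$. If $t'\le\frac23$, then $\nu=2$ and
$S'\ge\frac89+2t'\ge2t'(1+t')$. If $t'>\frac23$, then $m\ge t'-\frac13$ gives
\[
S'\ge2\big(t'-\tfrac13\big)\big(t'+\tfrac23\big)+\tfrac43t'+\tfrac49
=2t'(1+t').
\]
So \eqref{e:S} holds, and Lemma~\ref{l:step} applies to every step with
$n\ge1$. Since $\nu_n\le\nu_{n-1}$, the energy
$\Phi_n=S_n\eta_n+\nu_{n-1}\nm{x_n}^2+\nm{w_n}^2$ satisfies
\begin{equation}\label{e:Phi}
\Phi_{n+1}+\rho_n\le\Phi_n\qquad(n\ge1).
\end{equation}

{\em The first step.} For $n=0$ we have $t=0$, $t'=\beta$, $w=y$ and
$w'=p+\beta(y-\Delta)$. By \eqref{e:G2},
\[
\beta I_3+I_4\ge\frac\beta{1+\beta}\ip{p-\Delta}{p+\Delta-y}.
\]
Multiply \eqref{e:X} by $\nu_0$, subtract $1-\beta^2$ times \eqref{e:D0}, and
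add $\nm{w'}^2$. The terms in $I_2$ cancel, and we obtain
\begin{align*}
\Phi_1-\nu_0\nm x^2
&\le\nu_0(2\beta-1)\nm p^2
+(1-\beta^2)\big(\nm y^2-\nm\Delta^2-2\ip yp\big)\\
&\qquad-2\beta(1-\beta)\ip{p-\Delta}{p+\Delta-y}+\nm{p+\beta(y-\Delta)}^2\\
&=(1+\beta)\nm y^2-\beta\nm{y+p+\Delta}^2\\
&\qquad-(1-3\beta)\big(\nm\Delta^2+\beta^{-1}\nm p^2+2\ip yp\big).
\end{align*}
As $\ip yp=I_1\ge0$ and $\beta\le\frac13$, this is at most
$(1+\beta)\nm y^2\le\nu_0\nm y^2$. By \eqref{e:normal},
$\nm x^2+\nm y^2\le\nm{x+y}^2=\nm{u_0-c}^2$. Therefore
\[
S_n\eta_n\le\Phi_n\le\Phi_1\le\nu_0\nm{u_0-c}^2,
\]
and \eqref{e:main} follows from $S_n\ge\frac43\Gamma_n$.

(i) Here $\Gamma_n\to\infty$. Let $n\to\infty$ in \eqref{e:main}, take the
infimum over $c\in B$, and apply \eqref{e:gap}.

(ii) Take $c\in F$, so that $\eta_n=\eps_n\ge0$. Then $S_n\eps_n$, $x_n$,
$w_n$ and $p_n=x_n-x_{n+1}$ are bounded. We have
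$S_n\ge\max\{\frac89,2t_n(1+t_n)\}\ge\frac12(1+t_n)^2$. Also
$t\nm p\le\nm w$, because $\ip{\beta w}p\ge t\nm p^2$. Consequently
$\nm{d_n-g}+\nm{p_n}=O(1/(1+t_n))$. On the other hand,
\[
1-\beta_n=\frac{1-h_n}{1+t_n}\ge\frac2{3(1+t_n)},
\]
and in particular $\sum(1-\beta_n)=\infty$. The identity
$\yh'=\beta\yh+p-\beta(d-g)$ now gives
$\nm{\yh_{n+1}-\yh_n}\le C(1-\beta_n)$ for some constant $C$. Hence
\[
\nm{\yh_n}^3-\nm{\yh_{n+1}}^3\le3C(1-\beta_n)\nm{\yh_n}^2 .
\]
The right side is summable by Theorem~\ref{t:conv}(i), so the bounded sequence
$\nm{\yh_n}^3$ converges. Its limit is $0$, since $\sum(1-\beta_n)=\infty$.
The last assertion of (ii) follows from Theorem~\ref{t:conv}(iii).

(iii) Keep $c\in F$. By \eqref{e:Phi}, $\sum\rho_n<\infty$. So the quantities
$t'\nm p^2$, $t'I_2$ and $\beta^2\nm w^2/t'$ are summable over $n$. By
\eqref{e:D}, so are $\nm p^2/t'$ and $I_2/t'$. Since $2\le t'+1/t'$, the same
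is true of $\nm p^2$ and $I_2$. Summing \eqref{e:X} gives
$\sum t_{k+1}\eps_k<\infty$. By monotonicity,
$(\Gamma_n-\Gamma_j)\eps_n\le\sum_{k\ge j}t_{k+1}\eps_k$ for $n>j$. Let
$n\to\infty$ and then $j\to\infty$.
\end{proof}

Condition \eqref{e:slope} has a simple sufficient form in terms of the
coefficients $\gamma_n=\beta_n/(1-\beta_n)$ in \eqref{e:luke}. It holds
whenever $\gamma_0\le\frac12$ and $\gamma_{n+1}\le\gamma_n+\frac12$, that is,
when the fixed point set recedes by at most half a gap vector per step.
Indeed, $h_0=\beta_0\le\frac13$, and if $h_n\le\frac13$ then
$t_{n+1}=\gamma_n(1-h_n)\ge\frac23(\gamma_{n+1}-\frac12)$, so that
$h_{n+1}=(\gamma_{n+1}-t_{n+1})/(1+\gamma_{n+1})\le\frac13$.

The extreme case $t_n=n/3$ gives, for $F\ne\emptyset$,
\begin{equation}\label{e:best}
\beta_n=\frac{n+1}{n+3},\qquad
\eps_n\le\frac{12\dist(u_0,F)^2}{n(n+1)} .
\end{equation}
More generally, the schedule
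\begin{equation}\label{e:alpha}
\beta_n=\frac{n+1}{n+1+\alpha}\qquad(\alpha\ge0)
\end{equation}
has $t_n=n/(1+\alpha)$. For $\alpha>2$ it gives $\eps_n=o(1/n^2)$ on every
problem with $F\ne\emptyset$.

\section{Worst-Case Performance}\label{s:worst}

For a given schedule, let $W_n$ be the supremum of $\eps_n/\dist(u_0,F)^2$
over all $\LL$, $A$, $B$ with $F\ne\emptyset$ and all $u_0\notin F$. Our lower
bounds for $W_n$ all come from one planar configuration.

Let $0<\sigma<1$ and $\kappa=\sqrt{1-\sigma^2}$. Take
$B=\mathbb R\times\{0\}$, and let $A$ be the line through $0$ with unit normal
$(\sigma,-\kappa)$. Then $F=\{0\}$ and $g=0$. Write $u_k=(\xi_k,\lambda_k)$
and $\zeta_k=\sigma\xi_k+\kappa\lambda_k$. We have $y_k=(0,\lambda_k)$ and
$z_k=\zeta_k(\sigma,-\kappa)$, so \eqref{e:rec} becomes
\begin{equation}\label{e:lines}
\xi_{k+1}=\xi_k-\beta_k\sigma\zeta_k,\qquad
\lambda_{k+1}=\beta_k\kappa\zeta_k,\qquad \nm{d_k}=\sigma\nm{u_k}.
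\end{equation}
Thus $u_{k+1}=M_ku_k$ for a matrix with $\det M_k=\beta_k\kappa^2$, and
$\nm{M_k}\le1$ by \eqref{e:fejer}.

\begin{prop}\label{p:nec}
If $\sum\beta_n<\infty$, there are two lines in $\mathbb R^2$ and a starting
point for which $\dist(b_n,F)$ and $\nm{d_n-g}$ are bounded away from zero.
\end{prop}

\begin{proof}
Choose $\sigma$ with $\sigma\sum\beta_n\le\frac12$, and let $u_0=(1,0)$. Since
$|\zeta_k|\le\nm{u_k}\le1$, \eqref{e:lines} gives $\xi_n\ge\frac12$ and
$\nm{d_n}\ge\sigma/2$ for all $n$.
\end{proof}

\begin{thm}\label{t:lower}
Let $n\ge1$ and let all $\beta_k$ be positive.
\begin{itemize}
\item[(i)] For every schedule, $W_n\ge\dfrac1{2\Gamma_n}\ge\dfrac1{n(n+1)}$.
\item[(ii)] For every schedule,
$W_n\ge\dfrac{\beta_0\cdots\beta_{n-1}}{e(n+1)}$.
\item[(iii)] For every constant schedule, $W_n\ge\dfrac{\ln n}{4n^2}$.
\item[(iv)] For the schedule \eqref{e:alpha} with $0\le\alpha<2$, we have
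$\liminf n^{1+\alpha/2}\,W_n>0$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $\mu=1/(2\Gamma_n)$ and $u_0=(\mu/\sigma^2,0)$. Induction on $k$ in
\eqref{e:lines} shows that, as $\sigma\to0$,
\[
\sigma\lambda_k\to t_k\mu,\qquad \xi_0-\xi_k\to\Gamma_k\mu,\qquad
\sigma\zeta_k\to(1+t_k)\mu .
\]
For small $\sigma$ we therefore have $\xi_k>\xi_0-1>0$ for all $k\le n$. So
replacing $B$ by the ray $[\xi_0-1,\infty)\times\{0\}$ does not change
$u_0,\dots,u_n$ or $d_n$. For the new problem $F=\{(\xi_0-1,0)\}$,
$\dist(u_0,F)=1$ and $\nm g=\sigma(\xi_0-1)$. Hence
\[
W_n\ge\sigma^2(\xi_n+\xi_0-1)(\xi_n-\xi_0+1)\longrightarrow
2\mu\cdot\tfrac12=\mu .
\]
The second inequality follows from $t_k\le k$.

(ii) Every $2\times2$ matrix satisfies $\nm M^2\ge|\det M|$. By
\eqref{e:lines},
\[
W_n\ge\sigma^2\nm{M_{n-1}\cdots M_0}^2
\ge\sigma^2\kappa^{2n}\beta_0\cdots\beta_{n-1}.
\]
Take $\sigma^2=1/(n+1)$.

(iii) Let $\omega=(1-\beta)/\beta$. Since $\omega t_k\le1$, part (i) gives
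$W_n\ge\omega/(2n)$. This suffices if $\omega\ge(\ln n)/(2n)$. Otherwise
$\beta^n\ge e^{-\omega n}\ge n^{-1/2}$, and the claim follows from (ii)
because $e(n+1)\ln n\le2(n+1)\sqrt n\le4n^{3/2}$.

(iv) Let $m=\lceil\sqrt n\rceil$ and $\ell=5m$, with $n$ so large that
$\ell\le n$. Take $\sigma=1/m$ and $u_0=(1,0)$. Then $\kappa\ge\frac45$,
$\kappa^{2n}\ge\frac14$, and
\[
\prod_{k=i}^{j-1}\beta_k\ge\exp\Big(-\alpha\sum_{k=i+1}^j\frac1k\Big)
\ge(i/j)^\alpha\qquad(1\le i\le j).
\]
We follow the trajectory through the times $m$, $\ell$ and $n$.

Since $|\xi_k|\le1$, induction gives $|\lambda_k|\le\sigma t_k$ and
$|\xi_{k+1}-\xi_k|\le\sigma^2t_{k+1}$. Hence
$\xi_m\ge1-\sigma^2m(m+1)/2\ge\frac14$.

The smaller singular value of $M_k$ is at least $\det M_k$. Hence
$\nm{u_\ell}\ge5^{-\alpha}\kappa^{2n}\nm{u_m}\ge1/400$.

For $k\ge\ell$ the numbers
$\theta_k=(1-\beta_k)/(\beta_k\sigma\kappa)=\alpha m/((k+1)\kappa)$ are
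nonincreasing and lie in $[0,\frac12]$. For $u=(\xi,\lambda)$ let
\[
Q_k(u)=\nm u^2-\theta_k\xi\lambda=\frac{\det(u,M_ku)}{\beta_k\sigma\kappa}.
\]
The second expression shows that $Q_k(u_{k+1})=\beta_k\kappa^2Q_k(u_k)$. The
first shows that $\frac34\nm u^2\le Q_k(u)\le\frac54\nm u^2$ and
$Q_{k+1}\ge(1-\theta_k+\theta_{k+1})Q_k$. Since
$\prod_{k\ge\ell}(1-\theta_k+\theta_{k+1})\ge1-\theta_\ell\ge\frac12$, we get
$Q_n(u_n)\ge\frac18(\ell/n)^\alpha Q_\ell(u_\ell)$. Therefore
$\eps_n=\nm{u_n}^2/m^2$ is at least a positive constant times
$n^{-1-\alpha/2}$.
\end{proof}

We can now compare strategies. For every positive schedule that satisfies
\eqref{e:slope} and starts from $\beta_0=\frac13$, monotone or not,
Theorems~\ref{t:rate} and \ref{t:lower}(i) give
\[
\frac1{2\Gamma_n}\le W_n\le\frac2{\Gamma_n}\qquad(n\ge1).
\]
The number $\frac13$ in \eqref{e:slope} cannot be increased: for $\alpha<2$
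the schedule \eqref{e:alpha} has increments $1/(1+\alpha)$, and
$\Gamma_nW_n\to\infty$ by part (iv). At every $n$, the schedule \eqref{e:best}
is within a factor of $12$ of the best possible schedule. A constant parameter
loses at least a factor of order $\ln n$, even when it is tuned to $n$.

The rule proposed in \cite{Luke05} is
$\beta_{n+1}=1-(1-\beta_0)\exp(-(n/7)^3)$ with $\beta_0=\frac34$. Its shadows
converge by Theorem~\ref{t:conv}. Since $\prod\beta_n>0$,
Theorems~\ref{t:conv}(ii) and \ref{t:lower}(ii) show that its worst-case error
is exactly of order $1/n$, as for the unrelaxed algorithm.

\section{Concluding Remarks}

The fixed point formula for the RAAR operator is the stationary case of a
statement about trajectories, in which $t_n$ takes the place of
$\beta/(1-\beta)$. Convergence of the shadows requires only
$\sum\beta_n=\infty$, so the parameters may be chosen adaptively, reset, or
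sent to $1$. For worst-case speed they should approach $1$ gradually. The
schedule \eqref{e:best} has the optimal order, requires no knowledge of the
sets, and adds nothing to the cost of an iteration.

All of our results use the convexity of both sets, and we make no claim for
the nonconvex magnitude constraint of phase retrieval. We have not determined
the best constant in \eqref{e:best}, whether the exponent in
Theorem~\ref{t:lower}(iv) is exact for $0<\alpha<2$, or whether $d_n\to g$ for
every nonsummable schedule when $F$ is empty.

\end{document}
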